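\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\flip}{\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Moment-Constrained Multireference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

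\begin{document}
\maketitle

\begin{abstract}
In multireference alignment (MRA), a signal is estimated from $N$ circularly shifted copies in Gaussian noise of level $\tau$. Moment-constrained alignment (MCA) aligns the observations to a template whose power spectrum is held fixed. The true signal was known to be a critical point of the expected MCA loss, and a local minimum when it is a sinusoid. We prove that it is the global minimum, unique up to shift, at every noise level if its spectrum is nearly flat, and at high noise if it is non-periodic and determined by three moments. The conjecture that it is always the global minimum fails for a sum of two sinusoids. Equalizing the data removes this obstruction: for every signal with non-vanishing spectrum and every $\tau$, equalized MCA attains the optimal error rate $(\tau+\tau^3)/\sqrt N$. At high noise no equalization is needed, and MCA converges locally in order $\tau^3$ iterations, whereas expectation--maximization needs order $\tau^4$.
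\end{abstract}

\section{Introduction}

\emph{Multireference alignment} (MRA) asks for an unknown signal, given noisy copies that have been moved by unknown elements of a group. It is a standard test problem for cryo-electron microscopy, where the noise is often too strong to orient any single image. We study the cyclic model
\begin{equation}\label{eq:model}
\xi_i=\sigma_{r_i}x+\tau\epsilon_i,\qquad i=1,\dots,N.
\end{equation}
Here $x\in\R^L$ with $L\ge3$ fixed, $\sigma_rx[n]=x[n-r]$ with indices in $\Z_L$, the $\epsilon_i$ are independent standard Gaussian vectors, and $\tau>0$ is known. Errors are measured by $d(z,x)=\min_r\|z-\sigma_rx\|$. Following \cite{SSA}, we group earlier methods by whether they assign a shift to each observation.

\paragraph{Aligning Methods}
One can align each observation to a template, average, and repeat. This decreases the loss $\frac1{2N}\sum_i d(z,\xi_i)^2$, whose unconstrained minimizer is inconsistent \cite{DATP}. Zheng and Zhang \cite{ZZ} analyze that minimizer as $\tau\to0$, and \cite{SBB} studies the corresponding bias in Gaussian mixtures. On pure noise, alignment returns the Fourier phases of the template \cite{EfN}.

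Shahverdi, Str\"om and And\'en \cite{SSA} introduced \emph{moment-constrained alignment} (MCA), which minimizes the same loss over the signals with the estimated power spectrum. For odd $L$ they proved that $x$ is a critical point of the constrained expected loss, and that it is a local minimum when $x$ is a single sinusoid \cite[Proposition 3.7, Theorem 3.9]{SSA}. They conjectured that $x$ is always the global minimum \cite[Conjecture 3.8]{SSA}, and left consistency for generic signals open. Their finite-sample theorem for the iterates compares a fixed number of regularized steps with their infinite-data limit, and does not bound the distance to $x$.

\paragraph{Non-aligning Methods}
A generic signal can be recovered from its mean, power spectrum and bispectrum \cite{BBMZS}. At high noise, order $\tau^6$ samples are necessary and sufficient \cite{PWBRS,BNR}. In this regime the marginal likelihood reduces to moment matching \cite{FSWW,KB}, which also leads to fast estimators \cite{KBB}. Expectation--maximization (EM) is slow, however. Even with infinite data and a start near $x$, it needs order $\tau^4$ iterations \cite[Corollary 3.8]{BHB}.

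\medskip
In this work, we show that alignment under a moment constraint reaches the statistical rate of the non-aligning methods. The basis is a global inequality for the expected loss,
\begin{equation}\label{eq:growth}
\cL(z;x,\tau)-\cL(x;x,\tau)\ge \frac{c\,d(z,x)^2}{1+\tau^2}
\quad\text{for all $z$ with the power spectrum of $x$.}
\end{equation}
We prove it for all $\tau$ when the spectrum is nearly flat. Among non-periodic signals, it holds for all large $\tau$ exactly when the first three moments determine $x$. Some hypothesis is needed: a sum of two sinusoids need not be even a local minimum, so the conjecture of \cite{SSA} is false.

From \eqref{eq:growth} we obtain the optimal error $(\tau+\tau^3)/\sqrt N$ for signals with non-vanishing spectrum. It is attained by the minimizer of the empirical loss, and by the actual MCA iterates from a nearby start after order $1+\tau^3$ steps, up to a logarithm of the accuracy. Finally, filtering the data and adding back noise reduces every such signal to the nearly flat case. This \emph{equalized} MCA is therefore rate-optimal at every noise level. Optimality always refers to $\tau$ and $N$; we do not track the dependence on $L$.

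Section \ref{sec:prelim} fixes notation and states a concentration bound. Section \ref{sec:phase} concerns the expected loss. Its main results are Theorem \ref{thm:flat} on flat spectra, Theorem \ref{thm:high} on high noise, and the counterexample in Theorem \ref{thm:counter}. Section \ref{sec:algo} proves the guarantees for the estimator (Theorem \ref{thm:est}), the iterates (Theorem \ref{thm:iter}) and equalized MCA (Theorem \ref{thm:eq}). Two technical proofs are in the appendices.

\section{Preliminary Results}\label{sec:prelim}

The mean of $x$ can be estimated by averaging, so we take $x$ in the space $V$ of mean-zero signals. Write $\chi_k(r)=e^{-2\pi ikr/L}$, $\hat y[k]=L^{-1/2}\sum_n y[n]\chi_k(n)$ and $\flip y[n]=y[-n]$. The \emph{support} of $x$ is $S=\{k:\hat x[k]\ne0\}$. The signal is \emph{non-periodic} if no nontrivial shift fixes it, that is, if $S$ generates $\Z_L$. It is \emph{non-vanishing} if $S=\Z_L\setminus\{0\}$, and \emph{flat} if moreover $|\hat x|$ is constant on $S$.

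Let $\T$ be the group of $\theta\in(\R/2\pi\Z)^{\Z_L}$ with $\theta_0=0$ and $\theta_{-k}=-\theta_k$. It acts through the orthogonal circulant matrices $U_\theta$ given by $\widehat{U_\theta y}[k]=e^{i\theta_k}\hat y[k]$. The \emph{phase manifold} of $w\in V$ is $\cM(w)=\{U_\theta w:\theta\in\T\}$. It contains one point of $V_+=\{y\in V:\hat y\ge0\}$.

The bispectrum is $B_x(k,l)=\hat x[k]\hat x[l]\hat x[-k-l]$. We say that $x$ is \emph{determined by three moments} if every $z\in\cM(x)$ with $B_z=B_x$ is a shift of $x$. Non-vanishing signals have this property, since $B_{U_\theta x}=B_x$ then forces $k\mapsto\theta_k$ to be a homomorphism.

\subsection{Alignment and Loss}

Put $h(z,y)=\max_r\ip{z}{\sigma_ry}$, and let $\sigma(z;y)$ be a shift of $y$ attaining the maximum. For $\cX_N=\{\xi_1,\dots,\xi_N\}$, the losses of \cite{SSA} are
\[
\cL(z;\cX_N)=\frac1{2N}\sum_{i}d(z,\xi_i)^2,\qquad
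\cL(z;x,\tau)=\tfrac12\E\,d(z,x+\tau\epsilon)^2 .
\]
Up to constants, they equal $\frac12\|z\|^2-F_N(z)$ and $\frac12\|z\|^2-F(z)$, where
\[
F_N(z)=\frac1N\sum_i h(z,\xi_i),\qquad F(z)=\E\,h(z,x+\tau\epsilon).
\]
These functions are convex. However ties are broken, $\overline\sigma(z;\cX_N)=\frac1N\sum_i\sigma(z;\xi_i)$ is a subgradient of $F_N$, and $\E\,\sigma(z;x+\tau\epsilon)$ is a subgradient of $F$. For non-periodic $z$ ties have probability zero, so the latter is $\nabla F(z)$.

\begin{definition}
Define $w_N\in V_+$ by $\hat w_N[k]^2=\big(\frac1N\sum_i|\hat\xi_i[k]|^2-\tau^2\big)_+$ for $k\ne0$. An \emph{MCA estimator} is a minimizer $x_N$ of $\cL(\cdot\,;\cX_N)$ on $\cM(w_N)$. An \emph{MCA step} sends $z_j$ to a signal $z_{j+1}$ with the Fourier amplitudes of $w_N$ and the Fourier phases of $\overline\sigma(z_j;\cX_N)$.
\end{definition}

These objects are unchanged by shifting individual observations, and are equivariant under applying one $U_\theta$ to all observations. We therefore assume from now on that $r_i=0$ and $x\in V_+$.

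\subsection{Deviation from the Infinite-Data Limit}

Let $\cC\subset V_+$ be a compact set of non-periodic signals. Since $\|x\|^2-\ip{x}{\sigma_rx}>0$ for $r\neq0$, there is $\rho_0>0$ such that, for $x\in\cC$,
\begin{equation}\label{eq:margin}
\|z-x\|,\ \|y-x\|\le\rho_0\quad\Longrightarrow\quad \ip{z}{y}>\ip{z}{\sigma_ry}\ \text{ for all }r\ne0 .
\end{equation}
The next lemma is proved in Appendix \ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $\tau>0$, $1\le t\le N$ and $\nu=\sqrt{t/N}$. Each of the following has probability at least $1-\frac12e^{-t}$.
\begin{enumerate}[label=(\roman*)]
\item For any given $x\in V_+$, we have $|\hat w_N[k]^2-\hat x[k]^2|\le C(\tau\hat x[k]+\tau^2)\nu$ for all $k$, with $C=C(L)$.
\item For any given $x\in\cC$, the function $F_N-F$ is $C(1+\tau)\nu$-Lipschitz on $\R^L$, and $C\tau\nu$-Lipschitz on the ball of radius $\rho_0$ about $x$, with $C=C(\cC)$.
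\end{enumerate}
\end{lemma}

\section{Phase Recovery}\label{sec:phase}

We now ask when $x$ minimizes the expected loss. We first show that nondegenerate global minimality is stable under perturbation, including at $\tau=0$ and $\tau=\infty$. We then establish it for sinusoids and flat signals, and finally examine high noise.

\subsection{Properties of the Loss Gap}

The amplitudes are estimated, so we allow a template $w\in V_+$ different from $x$. Set $H_w(y)=\E\,h(w,y+\epsilon)$. As in \cite[Lemma 3.1]{SSA}, applying $U_{-\theta}$ and then $\flip$ to both arguments of $h$ gives
\begin{equation}\label{eq:swap}
F(U_\theta w)=\E\,h(w,U_{-\theta}x+\tau\epsilon)=\E\,h(w,U_{\theta}x+\tau\epsilon)=\tau H_w(U_\theta x/\tau).
\end{equation}

Fix a support $S$ that generates $\Z_L$. Let $V_S$ be the set of $x\in V_+$ with support $S$, and let $\T_S$ consist of the $\theta\in\T$ that vanish off $S$. Let $Z\subset\T_S$ be the finite subgroup acting on $V_S$ by shifts. We use the coordinates $\theta_k$ with $0<k\le L/2$, and write $|\theta|$ and $|\theta|_Z$ for the distances to $0$ and to $Z$. On compact subsets of $V_S$, $d(U_\theta x,x)$ is comparable to $|\theta|_Z$.

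Define the normalized gap
\[
\Gamma_{x,w,\tau}(\theta)=(1+\tau^2)\big(\cL(U_\theta w;x,\tau)-\cL(w;x,\tau)\big)=(1+\tau^2)\big(F(w)-F(U_\theta w)\big)
\]
for $0\le\tau<\infty$. Put $\Gamma_{x,w,\infty}(\theta)=H^{(3)}_w(x)-H^{(3)}_w(U_\theta x)$, where $H_w^{(3)}$ is the cubic Taylor term of $H_w$ at $0$. By \eqref{eq:swap}, the gap depends only on the phases in $S$. It is even, $Z$-invariant, and zero at $\theta=0$.

\begin{lemma}\label{lem:cont}
The map $(x,w,\tau)\mapsto\Gamma_{x,w,\tau}$ is continuous from $V_S\times V_+\times[0,\infty]$ to $C(\T_S)$. For compact $\cC\subset V_S$ there is $\rho>0$ such that it is continuous into $C^2(\{|\theta|\le\rho\})$ on the set where $x\in\cC$, $\|w-x\|\le\rho$ and $\tau\in[0,\infty]$.
\end{lemma}

\begin{proof}
Differentiating the Gaussian density shows that all derivatives of $H_w(y)$ in $y$ are jointly continuous in $(w,y)$. This settles $0<\tau<\infty$.

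By shift invariance, the Taylor series of $H_w$ at $0$ contains only monomials $\hat y[k_1]\cdots\hat y[k_n]$ with $k_1+\dots+k_n=0$. On $V$, those of degree at most two are constant on phase manifolds. Taylor's theorem and \eqref{eq:swap} give
\begin{equation}\label{eq:limit}
\Gamma_{x,w,\tau}=\Gamma_{x,w,\infty}+O(1/\tau)\quad\text{in }C^2(\T_S),
\end{equation}
locally uniformly in $(x,w)$.

At $\tau=0$, continuity into $C(\T_S)$ holds because $h(w,\cdot)$ is $\|w\|$-Lipschitz. Choose $\rho\le\rho_0$ so that $\|U_\theta x-x\|\le\rho_0/2$ when $|\theta|\le\rho$. The function $g(u)=h(w,u)-\ip wu$ has linear growth, and by \eqref{eq:margin} it vanishes within distance $\rho_0/2$ of $y=U_\theta x$. Hence $\E\,g(y+\tau\epsilon)$ and its first two derivatives in $y$ are $O(e^{-c/\tau^2})$. Thus $\Gamma_{x,w,\tau}(\theta)\to\ip{w}{x-U_\theta x}$ in $C^2(\{|\theta|\le\rho\})$, uniformly in $(x,w)$.
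\end{proof}

\begin{definition}
A pair $(x,\tau)\in V_S\times[0,\infty]$ is \emph{regular} if $\Gamma_{x,x,\tau}$ is positive on $\T_S\setminus Z$ and has positive definite Hessian at $0$.
\end{definition}

Every pair $(x,0)$ is regular, because $\Gamma_{x,x,0}(\theta)=\frac12d(U_\theta x,x)^2$.

\begin{proposition}\label{prop:stable}
The regular pairs form an open subset of $V_S\times[0,\infty]$. For every compact set $\cK$ of regular pairs there are $c,C,\rho>0$ such that
\begin{equation}\label{eq:quad}
c|\theta|_Z^2\le\Gamma_{x,w,\tau}(\theta)\le C|\theta|_Z^2\qquad(\theta\in\T_S)
\end{equation}
whenever $(x,\tau)\in\cK$, $w\in V_+$ and $\|w-x\|\le\rho$. In particular, \eqref{eq:growth} holds with one constant for all $(x,\tau)\in\cK$ with $\tau<\infty$.
\end{proposition}

\begin{proof}
Let $(x_0,\tau_0)$ be regular. By Lemma \ref{lem:cont}, there is a ball about $\theta=0$ on which $cI\preceq\nabla^2\Gamma_{x,w,\tau}\preceq CI$ for all $(x,w,\tau)$ near $(x_0,x_0,\tau_0)$. The value at $0$ vanishes, and so does the gradient, by evenness. This proves \eqref{eq:quad} on the ball and its $Z$-translates. Elsewhere it follows from positivity of $\Gamma_{x_0,x_0,\tau_0}$ and continuity into $C(\T_S)$. Finitely many such neighborhoods cover $\{(x,x,\tau):(x,\tau)\in\cK\}$.
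\end{proof}

\subsection{Critical Points and Global Minima}

For a sinusoid, the local statement of \cite[Theorem 3.9]{SSA} extends to a description of the whole landscape.

\begin{proposition}\label{prop:sin}
Let $x$ have support $\{k,-k\}$, where $k$ has order $q\ge3$ in $\Z_L$, and let $\tau>0$. Then $\cL(\cdot\,;x,\tau)$ has exactly $2q$ critical points on $\cM(x)$, all nondegenerate. The shifts of $x$ are the global minima. The points halfway between them are the global maxima, and for odd $L$ these are the shifts of $-x$.
\end{proposition}

\begin{proof}
Use polar coordinates $(R,\varphi)$ in the plane of frequency $k$, with $x$ at $\varphi=0$. The function $h(x,\cdot)$ is the support function of a regular $q$-gon. Its angular derivative is odd under each reflection of the polygon, and equals $-\|x\|R\sin\varphi<0$ in the wedge $0<\varphi<\pi/q$.

Rotations commute with Gaussian convolution. So $u(y,s)=\partial_\varphi\E\,h(x,y+\sqrt s\,\epsilon)$ is the heat evolution of this angular derivative. By the method of images, $u$ is its integral against the Dirichlet heat kernel of the wedge, which is positive. Hence $u<0$ inside the wedge and $u=0$ on its sides. Hopf's boundary lemma gives $\partial_\varphi u\ne0$ on the sides for $R>0$. Take $R=\|x\|$ and $s=\tau^2$, and apply \eqref{eq:swap}.
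\end{proof}

At the other extreme, all frequencies have equal weight. Here we use Hermite interpolation, a device familiar from energy minimization on spheres \cite{CK}.

\begin{theorem}\label{thm:flat}
If $x$ is flat, then $(x,\tau)$ is regular for every $0<\tau<\infty$.
\end{theorem}

\begin{proof}
After rescaling, $x=(b,a,\dots,a)$ with $a=-1/L$ and $b=1-1/L=\|x\|^2$. Then $h(x,u)$ is the largest entry of $u$ minus the mean of its entries. Let $y\in\cM(x)$ and $d=d(y,x)$. We have
\begin{equation}\label{eq:flatfacts}
\sum_n y[n]=0,\qquad \sum_n(y[n]-a)^2=1,\qquad \max_n y[n]=h(x,y)=b-\tfrac12d^2 .
\end{equation}
By \eqref{eq:swap}, $F(y)=\E\max_n(y[n]+\tau\epsilon[n])$. With $\Phi$ the standard normal distribution function, this maximum has distribution function
\[
G_y(s)=\exp\Big(-\sum_n f_s(y[n])\Big),\qquad f_s(v)=-\log\Phi\big((s-v)/\tau\big).
\]
Now $f_s'(v)=\tau^{-1}\lambda((v-s)/\tau)$, where $\lambda=\Phi'/(1-\Phi)$. Sampford \cite{Sampford} proved that $\lambda''>0$ on $\R$. Hence $\mu_s:=\min_{[-1,1]}f_s'''>0$.

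Let $q_s$ be the quadratic that matches $f_s$ and $f_s'$ at $a$, and $f_s$ at $b$. The interpolation error formula gives
\[
q_s(v)-f_s(v)\ge\frac{\mu_s}{6}(v-a)^2(b-v)\qquad(-1\le v\le b).
\]
The vectors $x$ and $y$ have the same sum and norm, so $\sum_nq_s(y[n])=\sum_nq_s(x[n])=\sum_nf_s(x[n])$. Summing over $v=y[n]$ and using \eqref{eq:flatfacts}, we obtain
\[
\sum_nf_s(x[n])-\sum_nf_s(y[n])\ge\frac{\mu_s d^2}{12}.
\]
Therefore $G_y(s)\ge(1+\mu_sd^2/12)\,G_x(s)$, and
\[
F(x)-F(y)=\int_\R\big(G_y(s)-G_x(s)\big)\,ds\ge\frac{d^2}{12}\int_\R\mu_sG_x(s)\,ds .
\]
The last integral is positive and independent of $y$, which proves regularity.
\end{proof}

\subsection{Low-SNR Regime -- The Bispectrum in the Loss}

As $\tau\to\infty$, individual alignments become almost uninformative. Nevertheless, the limit in \eqref{eq:limit} is a squared distance between bispectra. The main point is that its weights are positive for every power spectrum.

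\begin{theorem}\label{thm:high}
For each $x\in V_S$ there are weights $W_{klm}>0$ such that
\begin{equation}\label{eq:bisp}
\Gamma_{x,x,\infty}(\theta)=\frac1{12}\sum_{\substack{k,l,m\in S\\ k+l+m=0}}W_{klm}\,\big|B_{U_\theta x}(k,l)-B_x(k,l)\big|^2 .
\end{equation}
The pair $(x,\infty)$ is regular if and only if $x$ is determined by three moments.
\end{theorem}

\begin{proof}
\emph{Step 1: cumulants.} Let $h_\beta(u)=\beta^{-1}\log\sum_re^{\beta\ip{x}{\sigma_ru}}$. It converges uniformly to $h(x,u)$ as $\beta\to\infty$, so $\E\,h_\beta(\cdot+\epsilon)$ converges to $H_x$ with all derivatives. Let $p$ be the random probability vector with $p_r\propto e^{\beta\ip{x}{\sigma_r\epsilon}}$. Write $\kappa_p(f_1,f_2,f_3)=\E_p\prod_j(f_j-\E_pf_j)$ for functions $f_j$ on $\Z_L$. The third derivative of $h_\beta$ at $\epsilon$ in the direction $y$ is $\beta^2\kappa_p(f,f,f)$, where
\[
f(r)=\ip{x}{\sigma_ry}=\sum_{k\in S}\hat x[k]\hat y[k]\chi_k(r).
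\]
The symmetric coefficients of a convergent family of cubic forms converge. Hence $W_{klm}=\lim_\beta\beta^2\E\,\kappa_p(\chi_k,\chi_l,\chi_m)$ exists for $k,l,m\in S$.

The law of $p$ is invariant under translations of $\Z_L$, so $W_{klm}=0$ unless $k+l+m=0$. It is also invariant under $r\mapsto-r$, so $\E\,\kappa_p(\chi_k,\chi_l,\chi_m)$ is real. Thus $H_x^{(3)}(y)=\frac16\sum W_{klm}B_x(k,l)B_y(k,l)$, and
\begin{equation}\label{eq:cos}
\Gamma_{x,x,\infty}(\theta)=\frac16\sum_{k+l+m=0}W_{klm}B_x(k,l)^2\big(1-\cos(\theta_k+\theta_l+\theta_m)\big).
\end{equation}
This is \eqref{eq:bisp}.

\emph{Step 2: a Gram determinant.} Fix $k,l,m\in S$ with sum zero, and put $\mu_j=\E_p\chi_j$. Since $\chi_k\chi_l\chi_m=1$,
\[
\operatorname{Re}\kappa_p(\chi_k,\chi_l,\chi_m)=1-|\mu_k|^2-|\mu_l|^2-|\mu_m|^2+2\operatorname{Re}(\mu_k\mu_l\mu_m).
\]
The right side is the Gram determinant of $1,\chi_k,\chi_{-l}$ in $L^2(p)$. The Cauchy--Binet formula gives
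\begin{equation}\label{eq:CB}
W_{klm}=\lim_{\beta\to\infty}\sum_{r_1<r_2<r_3}\beta^2\,\E[p_{r_1}p_{r_2}p_{r_3}]\,
\Big|\det\big(1,\chi_k(r_j),\chi_{-l}(r_j)\big)_{j=1}^3\Big|^2 .
\end{equation}
Every term is nonnegative. It suffices to find one that stays away from zero.

\emph{Step 3: a face with nonzero determinant.} Let $P$ be the convex hull of the shifts of $x$. The real-linear map $\Lambda v=(\hat v[-k]/\hat x[k],\hat v[l]/\hat x[l])\in\mathbb C^2$ sends $\sigma_{-r}x$ to $(\chi_k(r),\chi_{-l}(r))$. The characters $1,\chi_k,\chi_{-l}$ are distinct, hence linearly independent. So $Q=\Lambda P$ lies in no complex affine line, and in particular has real dimension at least two.

Some two-dimensional face $Q'$ of $Q$ lies in no complex line. If $\dim Q=2$, take $Q$ itself. Otherwise, any edge belongs to two two-dimensional faces with different affine hulls, while only one complex line contains that edge.

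The set $P'=P\cap\Lambda^{-1}Q'$ is a face of $P$. A vertex of a fiber of $\Lambda\colon P'\to Q'$ lies in a face of $P'$ of dimension at most two. Indeed, on any face of larger dimension $\Lambda$ has a kernel direction, so no point of its relative interior is extreme in its fiber. Thus the images of the faces of dimension at most two cover $Q'$. One such face $P''$ has a two-dimensional image. Choose three vertices $\sigma_{-r_j}x$ of $P''$ whose images affinely span the plane of $Q'$. These images lie on no complex line, so their determinant in \eqref{eq:CB} is nonzero.

The normal cone of $P''$ has codimension two in $\R^L$. For $\beta\ge1$, the vector $\epsilon$ lies within $1/\beta$ of this cone with probability at least $c\beta^{-2}$. On that event each score $\ip{\sigma_{-r_j}x}{\epsilon}$ is within $2\|x\|/\beta$ of the maximum, so $p_{r_j}\ge e^{-2\|x\|}/L$. Hence $W_{klm}>0$.

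\emph{Step 4: regularity.} By \eqref{eq:cos}, the zero set of $\Gamma_{x,x,\infty}$ is the closed subgroup $\{\theta:B_{U_\theta x}=B_x\}\supseteq Z$, and the kernel of the Hessian at $0$ is its Lie algebra. Since $Z$ is finite, regularity holds exactly when this subgroup equals $Z$.
\end{proof}

\begin{corollary}\label{cor:regular}
The following compact sets consist of regular pairs.
\begin{enumerate}[label=(\roman*)]
\item $\{x\}\times([0,\tau_1]\cup[\tau_2,\infty])$, for any non-periodic $x$ determined by three moments and suitable $\tau_1,\tau_2\in(0,\infty)$ depending on $x$.
\item $\{x\in V_+:|\hat x[k]-1|\le\delta_L\text{ for all }k\ne0\}\times[0,\infty]$, for some $\delta_L\in(0,1)$ depending only on $L$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the pairs $(x,0)$ and $(x,\infty)$ are regular. For flat $x$, Theorems \ref{thm:flat} and \ref{thm:high} show that all of the compact set $\{x\}\times[0,\infty]$ is regular. Both claims follow from openness in Proposition \ref{prop:stable}.
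\end{proof}

The positivity in Theorem \ref{thm:high} has no analog at order four. This limits how far the sinusoid theorem can be extended.

\begin{theorem}\label{thm:counter}
Let $L=3m-1$ with $m\ge4$, for example $L=11$. Let $\hat x[\pm1]=1$ and $\hat x[\pm m]=\delta$, with all other coefficients zero. For every sufficiently small $\delta>0$ and all $\tau\ge\tau_0(\delta)$, the signal $x$ is not a local minimum of $\cL(\cdot\,;x,\tau)$ on $\cM(x)$. For each such $\tau$, the same holds on a neighborhood of $x$ in $V$, and the MCA estimator is inconsistent throughout that neighborhood.
\end{theorem}

\begin{proof}
Evaluated at $U_\theta x$, a Taylor monomial of $H_x$ of degree at most four has phase $n_1\theta_1+n_2\theta_m$, where $|n_1|+|n_2|\le4$ and $n_1+mn_2\equiv0\pmod L$. For $n_2=1,2,3,4$, the smallest $|n_1|$ solving the congruence is $m$, $m-1$, $1$, $m+1$, respectively. Hence the only nonzero solutions are $\pm(-1,3)$.

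From $H_x(y)=e^{-\|y\|^2/2}\,\E[h(x,\epsilon)e^{\ip y\epsilon}]$, the coefficient of $\hat y[1]\overline{\hat y[m]}^{\,3}$ is $\gamma/6$, where
\begin{equation}\label{eq:gamma}
\gamma=\E\big[h(x,\epsilon)\,\overline{\hat\epsilon[1]}\,\hat\epsilon[m]^3\big].
\end{equation}
This number is real by reflection symmetry. Therefore, in $C^2(\T)$,
\[
\cL(U_\theta x;x,\tau)-\cL(x;x,\tau)=\frac{\gamma\delta^3}{3\tau^3}\big(1-\cos(3\theta_m-\theta_1)\big)+O(\tau^{-4}).
\]
Appendix \ref{app:sign} shows that $\gamma<0$ for small $\delta$. For large $\tau$, the second derivative in $\theta_m$ at $0$ is then negative. By \eqref{eq:swap}, this derivative is continuous in the amplitudes of the signal, so it stays negative at every $x'$ near $x$.

For such an $x'$, Lemma \ref{lem:conc} shows that the estimated amplitudes converge, and that $F_N\to F$ uniformly on bounded sets, in probability. Hence $\cL(x_N;x',\tau)$ converges to the minimum on $\cM(x')$, which is less than $\cL(x';x',\tau)$. So $d(x_N,x')$ is bounded away from zero with probability tending to one.
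\end{proof}

\section{Reconstruction algorithm}\label{sec:algo}

We now pass to finite samples. Throughout, $\cK\subset V_S\times[0,\infty]$ is a compact set of regular pairs, such as those in Corollary \ref{cor:regular}, and constants depend only on $\cK$. We assume
\begin{equation}\label{eq:setting}
(x,\tau)\in\cK,\qquad 0<\tau<\infty,\qquad t\ge1,\qquad N\ge C_0(1+\tau^6)\,t,
\end{equation}
with $C_0$ sufficiently large, and write
\[
\nu=\sqrt{t/N},\qquad \eta=(\tau+\tau^3)\,\nu .
\]
Increasing $C_0$ makes both $\eta$ and $(1+\tau^3)\nu$ as small as we wish.

\begin{theorem}\label{thm:est}
Under \eqref{eq:setting}, with probability at least $1-e^{-t}$, every MCA estimator satisfies $d(x_N,x)\le C\sqrt\eta$. If $x$ is non-vanishing, then on the same event
\[
d(x_N,x)\le C(\tau+\tau^3)\sqrt{t/N}.
\]
\end{theorem}

\begin{proof}
Work on the two events of Lemma \ref{lem:conc} and put $w=w_N$. Part (i) gives $\|w-x\|\le C\sqrt\eta$, and $\|w-x\|\le C\eta$ if $x$ is non-vanishing. In particular \eqref{eq:quad} applies.

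After a shift, any $z\in\cM(w)$ can be written as $z=U_\theta z'$, where $\theta\in\T_S$, $|\theta|=|\theta|_Z$, and $z'\in\cM(w)$ has the same Fourier coefficients as $w$ on $S$. Then $\|z'-x\|=\|w-x\|$, and $F(z')=F(w)$ by \eqref{eq:swap}. Suppose that, for a constant $K$,
\begin{equation}\label{eq:near}
F_N(z)\ge F_N(z')-\frac{K\eta^2}{1+\tau^2}.
\end{equation}
This holds with $K=0$ for $z=x_N$. If $F_N-F$ is $\ell$-Lipschitz on the segment $[z',z]$, then
\[
c|\theta|^2\le(1+\tau^2)\big(F(z')-F(z)\big)\le K\eta^2+C(1+\tau^2)\,\ell\,|\theta| .
\]
Taking $\ell=C(1+\tau)\nu$ gives $|\theta|\le C(1+\tau^3)\nu$. So the segment lies within $\rho_0$ of $x$, and we may take $\ell=C\tau\nu$. This gives $|\theta|\le C\eta$, and hence $d(z,x)\le C\eta+\|w-x\|$.
\end{proof}

\begin{remark}[Optimality]\label{rem:lower}
We recall the lower bound argument of \cite{BNR}. Take uniform shifts, let $x'\in\cM(x)$, and put $M_n(x)=\frac1L\sum_r(\sigma_rx)^{\otimes n}$. The Kullback--Leibler divergence between the laws of one observation is at most $d(x,x')^2/(2\tau^2)$. Comparison with the chi-square divergence also bounds it by
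\[
e^{\|x\|^2/(2\tau^2)}\sum_{n\ge3}\frac{\|M_n(x)-M_n(x')\|^2}{n!\,\tau^{2n}} .
\]
Since $\|M_n(x)-M_n(x')\|\le n\|x\|^{n-1}d(x,x')$, it is at most $Cd(x,x')^2/(\tau^2+\tau^6)$. By Le Cam's two-point method, no estimator has error of smaller order than $\min\{1,(\tau+\tau^3)/\sqrt N\}$ uniformly on $\cM(x)$.

If $x$ is not determined by three moments, some other orbit in $\cM(x)$ has divergence $O(\tau^{-8})$. Together with Corollary \ref{cor:regular}(i), this shows that for non-periodic $x$, MCA reaches every fixed accuracy on $\cM(x)$ from $O(\tau^6)$ samples whenever any estimator does.
\end{remark}

\subsection{Convergence of the Iterates}

We prove that the infinite-data step contracts, and treat the empirical step as a perturbation. This scheme is used for EM in \cite{BWY}.

\begin{theorem}\label{thm:iter}
Assume \eqref{eq:setting} and let $x$ be non-vanishing.
\begin{enumerate}[label=(\roman*)]
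\item With probability at least $1-e^{-t}$, every MCA run with $z_0\in\cM(w_N)$ and $d(z_0,x)\le c$ satisfies
\[
d(z_j,x)\le C\exp\Big(-\frac{cj}{1+\tau^3}\Big)+C\eta\qquad\text{for all }j\ge0 .
\]
\item Perform at least $Ct$ runs from independent uniform points of $\cM(w_N)$, each of at least $C(1+\tau^3)\log(1/\eta)$ steps. With probability at least $1-2e^{-t}$, the endpoint $z$ of smallest empirical loss satisfies $d(z,x)\le C\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $T=(1+\tau)(1+\tau^2)$. For $w\in V_+$ near $x$, small $\theta$, $z=U_\theta w$ and $0<k\le L/2$, define
\[
A_k(\theta)=\frac{2}{1+\tau}\,\overline{\hat z[k]}\;\widehat{\nabla F(z)}[k]=2\hat w[k]\,\E\,\hat Y[k],
\qquad Y=\sigma\Big(w;\frac{U_{-\theta}x+\tau\epsilon}{1+\tau}\Big).
\]
By dominated convergence, $A_k$ is jointly continuous in $(x,w,\theta)$ and $\tau\in[0,\infty]$. Indeed, ties have probability zero for $\tau>0$, and are excluded by \eqref{eq:margin} at $\tau=0$. Reflection symmetry makes $A_k(0)$ real. The chain rule gives $\operatorname{Im}A_k=-\partial_k\Gamma/T$ for $k<L/2$, where $\Gamma=\Gamma_{x,w,\tau}$.

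\emph{Step 1: $A_k(0)>0$ when $w=x$ and $(x,\tau)\in\cK$.} For $\tau<\infty$, choose $\theta\notin Z$ supported on $\{k,-k\}$. Regularity and convexity give
\[
0<F(x)-F(U_\theta x)\le\ip{\nabla F(x)}{x-U_\theta x},
\]
and the right side is a positive multiple of $A_k(0)$.

For $\tau=\infty$, the claim is the phase preservation of \cite{EfN} and \cite[Theorem 3.10]{SSA}. We need strictness, so we include a proof. Let $x'$ be $x$ with the frequencies $\pm k$ removed. Given the other Fourier coordinates, $h(x,\epsilon)$ is a convex, non-affine function of $\hat\epsilon[k]$. Jensen's inequality and convexity in the template give
\[
0<\E\,h(x,\epsilon)-\E\,h(x',\epsilon)\le\ip{\E\,\sigma(x;\epsilon)}{x-x'},
\]
again a positive multiple of $A_k(0)$. By compactness, $c\le\operatorname{Re}A_k(\theta)\le C$ on $\cK$ whenever $\|w-x\|$ and $|\theta|$ are small.

\emph{Step 2: the infinite-data step.} For even $L$, the number $A_{L/2}$ is real and positive, so the phase at $L/2$ stays zero. The other phases are updated by
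\[
\Psi(\theta)_k=\theta_k+\arg A_k(\theta)=\theta_k-\arctan\frac{\partial_k\Gamma(\theta)}{T\operatorname{Re}A_k(\theta)}.
\]
Let $D=\operatorname{diag}(A_k(0))_{0<k<L/2}$ and $M=\nabla^2\Gamma(0)$. Uniform continuity of $A_k$ and of $\nabla^2\Gamma$ (Lemma \ref{lem:cont}) gives
\[
\Psi(\theta)=(I-T^{-1}D^{-1}M)\,\theta+T^{-1}o(|\theta|),
\]
uniformly in $x$, $w$ and $\tau$. By convexity,
\[
\Gamma(\theta)\le(1+\tau^2)\ip{\nabla F(w)}{w-U_\theta w}=T\sum_{0<k<L/2}A_k(0)(1-\cos\theta_k).
\]
Together with \eqref{eq:quad}, this yields $cI\preceq M\preceq TD$. The matrix $T^{-1}D^{-1}M$ is therefore self-adjoint for the norm $|\theta|_D=(\theta^\top D\theta)^{1/2}$, with spectrum in $[c/T,1]$. Hence, for a fixed $\rho_1>0$ and a smaller $c$,
\[
|\Psi(\theta)|_D\le(1-c/T)\,|\theta|_D\qquad\text{when }|\theta|_D\le\rho_1 .
\]

\emph{Step 3: the empirical step.} Take $w=w_N$ and work on the events of Lemma \ref{lem:conc}. For $z$ near $x$, a unit vector $v$ and small $s>0$,
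\[
s\ip{\overline\sigma(z;\cX_N)}{v}\le F_N(z+sv)-F_N(z)\le F(z+sv)-F(z)+C\tau\nu s .
\]
Thus $\|\overline\sigma(z;\cX_N)-\nabla F(z)\|\le C\tau\nu$. Replacing $\nabla F$ by $\overline\sigma$ changes $A_k$ by at most $C\tau\nu/(1+\tau)=C\eta/T$. This preserves the sign at $L/2$ and changes the other arguments by at most $C\eta/T$. Writing $z_j=U_{\theta^j}w$ after a common shift, we get
\[
|\theta^{j+1}|_D\le(1-c/T)\,|\theta^j|_D+C\eta/T .
\]
For small $\eta$ the ball $|\theta|_D\le\rho_1$ is invariant. Summing the geometric series and using $\|w-x\|\le C\eta$ proves (i).

\emph{Step 4: restarts.} A uniform start lies in this ball with probability bounded below by a constant. So, except with additional probability $e^{-t}$, some run ends at $z^*=U_\theta w$ with $|\theta|\le C\eta$. The upper bound in \eqref{eq:quad} and Lemma \ref{lem:conc}(ii) give $F_N(z^*)\ge F_N(w)-C\eta^2/(1+\tau^2)$. The selected endpoint therefore satisfies \eqref{eq:near} with $z'=w$, and the proof of Theorem \ref{thm:est} gives (ii).
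\end{proof}

By Corollary \ref{cor:regular}(i), Theorem \ref{thm:iter} applies to every non-vanishing signal for all large $\tau$. Neither the radius of the basin nor the number of restarts depends on $\tau$ or $N$.

\subsection{Equalization}

Theorem \ref{thm:counter} rules out a guarantee for unmodified MCA over all non-vanishing signals and noise levels. We can, however, change the spectrum before aligning. Prefiltering is classical in time-delay estimation \cite{KC}. Here we also add noise, so that the filtered data again follow \eqref{eq:model} exactly.

\begin{algo}[Equalized MCA]\label{alg:eq}\leavevmode
\begin{enumerate}
\item Compute the amplitude estimate $w$ from the first half of the data, and put $\lambda=\min_{k\ne0}\hat w[k]$. If $\lambda=0$, return $0$.
\item Let $E$ be the circulant matrix with multiplier $\lambda/\hat w[k]$ at each frequency $k\neq0$, and multiplier $1$ at frequency $0$.
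\item Replace each observation in the second half by $\xi_i'=E\xi_i+\tau(I-E^2)^{1/2}\epsilon_i'$, with fresh standard Gaussian vectors $\epsilon_i'$.
\item Compute an MCA estimator $z$ from the $\xi_i'$, and return $x_N^{\rm eq}=E^{-1}z$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:eq}
For every $L\ge3$ there is a constant $C_L$ with the following property. Let $x$ be any non-vanishing signal, with smallest and largest amplitudes $a$ and $b$ over $k\ne0$. Let $\tau>0$, $s=\tau/a$, $t\ge1$ and $N\ge C_L(1+s^6)t$. Then, with probability at least $1-3e^{-t}$,
\[
d(x_N^{\rm eq},x)\le C_L\,b\,\eta_s,\qquad\text{where }\ \eta_s=(s+s^3)\sqrt{t/N}.
\]
The same holds if $z$ in step 4 is the best endpoint of at least $C_Lt$ randomly started MCA runs, each of at least $C_L(1+s^3)\log(1/\eta_s)$ steps.
\end{theorem}

\begin{proof}
Rescale so that $a=1$. By Lemma \ref{lem:conc}(i), with probability at least $1-e^{-t}$,
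\[
\big|\hat w[k]^2/\hat x[k]^2-1\big|\le C(\tau+\tau^2)\sqrt{t/N}\qquad(k\ne0),
\]
where $C$ depends only on $L$. For large $C_L$, all ratios $\hat w[k]/\hat x[k]$ are close to $1$, and hence so is $\lambda$. The amplitudes $\lambda\hat x[k]/\hat w[k]$ of $Ex$ are then within $\delta_L$ of $1$, and $\|E^{-1}\|\le2b$.

Condition on the first half. The matrix $E$ commutes with shifts and satisfies $0\prec E\preceq I$. So $\xi_i'$ is a shift of $Ex$ plus Gaussian noise of covariance $\tau^2E^2+\tau^2(I-E^2)=\tau^2I$. The pair $(Ex,\tau)$ lies in the set of Corollary \ref{cor:regular}(ii), which depends only on $L$. Theorem \ref{thm:est}, or Theorem \ref{thm:iter}(ii), gives $d(z,Ex)\le C\eta_s$ with conditional probability at least $1-2e^{-t}$. Finally, $d(E^{-1}z,x)\le\|E^{-1}\|\,d(z,Ex)$.
\end{proof}

\section{Conclusion and Outlook}

Alignment under a power spectrum constraint can be statistically optimal even when individual shifts cannot be recovered. At high noise, its loss is a weighted distance between bispectra, so MCA has sample complexity $O(\tau^6)$ for exactly the non-periodic signals for which this is possible. At a fixed noise level it can be inconsistent on an open set of signals. Equalization repairs this for all non-vanishing signals, at the optimal rate.

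Two questions remain. First, our constants come partly from compactness, and the number of restarts may be exponential in $L$. Excluding spurious local minima for flat signals would be a step toward removing the restarts. Second, we have not characterized the power spectra for which unmodified MCA is consistent at every noise level. Monotonically decaying spectra are a natural next case.

\appendix

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}

For (i), write
\[
|\hat\xi_i[k]|^2-\tau^2-\hat x[k]^2=2\tau\hat x[k]\operatorname{Re}\hat\epsilon_i[k]+\tau^2\big(|\hat\epsilon_i[k]|^2-1\big).
\]
Average over $i$. Apply the Gaussian tail bound to the first term and Bernstein's inequality to the second, using $t\le N$, and take a union bound over $k$. Taking the positive part cannot increase the error.

For (ii), we use the following consequence of \cite[Theorems 2.6.7, 2.14.1 and 2.14.5]{VW}. Let $\{f_z\}$ be a VC-subgraph class, jointly Borel in a Euclidean parameter $z$ and its argument, with envelope $G$. For independent copies $\xi_i$ of $\xi$,
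\begin{equation}\label{eq:VC}
\Big\|\sup_z\Big|\frac1N\sum_if_z(\xi_i)-\E f_z(\xi)\Big|\Big\|_{\psi_2}\le \frac{C\,\|G(\xi)\|_{\psi_2}}{\sqrt N},
\end{equation}
where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm and $C$ depends only on the VC index.

Break ties by the least shift. The set $K_r(z)$ of vectors for which the template $z$ selects the shift $r$ is defined by $L-1$ linear inequalities. These sets therefore have VC index bounded in terms of $L$. For fixed $r$ and $n$, consider
\[
f_z(y)=\mathbf 1_{K_r(z)}(y)\,(\sigma_ry-x)[n].
\]
The trace of the subgraph of $f_z$ on a finite set is determined by that of $K_r(z)$, so the same bound on the index holds.

At $\xi=x+\tau\epsilon$, an envelope is $2\|x\|+\tau\|\epsilon\|$. For the subclass with $\|z-x\|\le\rho_0$, an envelope is $(1+2\|x\|/\rho_0)\tau\|\epsilon\|$, because by \eqref{eq:margin} a shift $r\ne0$ is selected only if $\tau\|\epsilon\|>\rho_0$. Applying \eqref{eq:VC} and summing over $r$ and $n$, we find that with probability at least $1-\frac12e^{-t}$,
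\[
\|\overline\sigma(z;\cX_N)-\E\,\sigma(z;\xi)\|\le
\begin{cases}C(1+\tau)\nu&\text{for all }z,\\ C\tau\nu&\text{for }\|z-x\|\le\rho_0.\end{cases}
\]
The two vectors on the left are subgradients of $F_N$ and $F$. Integrating along segments proves (ii). \qed

\section{The Sign of the Quartic Coefficient}\label{app:sign}

We show that $\gamma$ in \eqref{eq:gamma} is negative for small $\delta$. Write $\hat\epsilon[1]=R_1e^{i\varphi}$ and $\hat\epsilon[m]=R_me^{i\psi}$. The radii are Rayleigh, the angles are uniform, and all four are independent. Put $f_r=\cos(\psi-2\pi mr/L)$ and
\[
g_u(\varphi,\psi)=\max_r\big[\cos(\varphi-2\pi r/L)+uf_r\big],\qquad
J(u)=\frac1{4\pi^2}\iint g_u(\varphi,\psi)\,e^{i(3\psi-\varphi)}\,d\varphi\,d\psi .
\]
Then $h(x,\epsilon)=2R_1g_u(\varphi,\psi)$ with $u=\delta R_m/R_1$, so
\begin{equation}\label{eq:gammaJ}
\gamma=2\,\E\big[R_1^2R_m^3\,J(\delta R_m/R_1)\big].
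\end{equation}
Since $g_0$ does not depend on $\psi$ and $|g_u-g_0|\le u$, we have $J(0)=0$ and $|J(u)|\le u$.

Let $\alpha_r=(2r+1)\pi/L$, $s_r=\sin(\psi-m\alpha_r)$ and $\lambda=\sin(\pi m/L)/\sin(\pi/L)$. The difference between the terms $r+1$ and $r$ in $g_u$ is
\[
2\sin(\pi/L)\sin(\varphi-\alpha_r)+2u\sin(\pi m/L)\,s_r .
\]
For small $u$, uniformly in $\psi$, the term $r$ is therefore maximal exactly when $\varphi\in[\omega_{r-1},\omega_r]$, where $\omega_r=\alpha_r-\arcsin(u\lambda s_r)$. Differentiating under the integral and summing by parts,
\begin{align*}
\partial_u\int_0^{2\pi} g_ue^{-i\varphi}\,d\varphi
&=\sum_rf_r\int_{\omega_{r-1}}^{\omega_r}e^{-i\varphi}\,d\varphi
=-i\sum_r(f_{r+1}-f_r)e^{-i\omega_r}\\
&=-2i\sin(\pi m/L)\sum_re^{-i\alpha_r}\Big(s_r+iu\lambda s_r^2-\tfrac12u^2\lambda^2s_r^3+O(u^4)\Big).
\end{align*}
Multiply by $e^{3i\psi}$ and average over $\psi$. The terms $s_r$ and $s_r^2$ contribute zero, and $s_r^3$ contributes $e^{3im\alpha_r}/(8i)$. Since $3m-1=L$, we have $e^{i(3m-1)\alpha_r}=-1$ for every $r$. Dividing by $2\pi$ and integrating in $u$ gives
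\[
J(u)=-J_3u^3+O(u^5),\qquad J_3=\frac{L\lambda^2\sin(\pi m/L)}{48\pi}>0 .
\]
Together with $|J(u)|\le u$, this gives $|J(u)|\le Cu^3$ for all $u>0$. A Rayleigh variable has $\E R_1^{-1}<\infty$, so dominated convergence in \eqref{eq:gammaJ} yields
\[
\lim_{\delta\to0}\frac{\gamma}{\delta^3}=-2J_3\,\E[R_m^6]\,\E[R_1^{-1}]<0 .
\]
This completes the proof of Theorem \ref{thm:counter}. \qed

\end{document}
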